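# Prophet inequality for two arbitrary matroids: the factor three is not optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian online selection of a common independent set of two matroids. Values are independent with known distributions, and the arrival order is fixed in advance but unknown. Gravin and Wang obtained one third of the prophet's value for bipartite matching. Their fixed-point prices were recently extended to arbitrary pairs of matroids, with the same guarantee. We prove that there is an absolute constant $\delta>0$ such that a $1/3+\delta$ fraction is achievable for every pair of matroids. The guarantee holds against the ex-ante relaxation, and it gives a $(1/3+\delta)$-selectable online contention resolution scheme. The main ingredient is a new inequality for the hard-core distribution on common independent sets, proved using Lorentzian polynomials. Our $\delta$ is extremely small, and we make no claim about running time.

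## 1 Introduction

A prophet inequality compares an online policy, which sees independent random values one at a time, with a prophet who sees them all before choosing. When a single value may be kept, the policy can earn half of the prophet's expected reward and no more [KS77]. Kleinberg and Weinberg [KW12] showed that one half remains the answer when the chosen elements must be independent in a matroid. For two matroids the answer is unknown.

**Two matroids.** The simplest case is bipartite matching with edge arrivals, the intersection of two partition matroids. Gravin and Wang [GW19] set the price of each vertex equal to the expected surplus of its incident edges, and showed that this fixed point earns $1/3$ of the prophet's value. Kalantarzadeh and Pashkovich [KP26] and MacRury, Nuti and Vondrák [MNV26] extended the guarantee to two arbitrary matroids. To our knowledge, $1/3$ is the best bound known in this generality.

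**Why three is a barrier.** These proofs show that the revenue collected in each matroid pays for the surplus blocked in that matroid, and then add the two losses. To gain anything, one must show that some revenue is left over, or that some elements are blocked in both matroids.

For matchings the second effect can be proved locally, since an edge is blocked by a single neighboring edge [EFGT20]. In a general matroid an element can be blocked through a long circuit that depends on the whole history. The two blocking events might then be mutually exclusive. The restricted matroids used in the fixed-point method are a second obstacle: inside them, no online policy beats $1/3$ in the worst case (Section 4).

**Our results.** We show that the factor three is not optimal.

**Main Theorem.** *There is an absolute constant $\delta>0$ with the following property. For any two matroids on a finite ground set, and independent nonnegative values with known distributions and finite means, some randomized online policy earns at least $1/3+\delta$ of the prophet's expected value in every fixed arrival order. The policy does not need to know the order.*

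No representability or negative-dependence assumption is made on the matroids. The value thresholds are fixed before the first arrival. The result is qualitative: we do not compute $\delta$, and we do not determine the optimal ratio. We also do not treat three or more matroids, or adversaries who adapt the order to the realized values.

The proof has two stages. In the first, we discount the fixed-point prices slightly and, when necessary, merge nearby price levels. We select elements so that the output has the hard-core distribution on common independent sets. The discount helps if the revenue is not too large. Everything then reduces to one inequality (Theorem 3.4), which bounds the revenue whenever the usual accounting is nearly tight.

The second stage proves that inequality. We show that near-tightness forces blocking to resemble blocking in a graph. After a set of small total price is contracted, almost every blocked element, weighted by surplus, is parallel to one selected element. To prove this, we hide the selected set inside a slightly larger random set. Its conditional distribution is again hard-core. A log-concavity argument then shows that any substantial part of it lying on circuits of the larger set would leave revenue unspent.

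### 1.1 Related Work

For $k$ matroids, the guarantee $1/(4k-2)$ of [KW12] was improved to $1/((e+o(1))k)$ by Feldman, Svensson and Zenklusen [FSZ16], and then to $1/(k+1)$ [KP26, MNV26]. Fotakis, Platanos and Tolias [FPT26] showed that the linear dependence on $k$ is nearly necessary. Our price system is that of [KP26, MNV26] with a discount, and its derivation from a convex potential is due to [MNV26]. The passage from ex-ante guarantees to online contention resolution schemes (OCRS) is due to Lee and Singla [LS18].

**Online matching.** Ezra, Feldman, Gravin and Tang [EFGT20] first beat $1/3$ for matchings, by bounding from below the probability that both endpoints of an edge are taken. The last step of our proof descends from that idea. Aminian, Niazadeh and Nuti [ANN26] reached $(3-\sqrt5)/2\approx0.382$ for bipartite matching. We borrow their method of implementing a Gibbs distribution online. Their analysis uses a positive-correlation property of bipartite matchings, which our proof does not need. Already for bipartite matching, no OCRS is better than about $0.393$-selectable [MMN24].

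**Log-concave polynomials.** We use the theory of Brändén and Huh [BH20] and of Anari, Liu, Oveis Gharan and Vinzant [ALOV24]. Encoding a matroid intersection by multiplying the polynomial of one matroid with that of the other's dual follows Anari, Oveis Gharan and Vinzant [AOV18].

## 2 Preliminaries

Let $M_1,M_2$ be matroids on $E$, with rank functions $r_1,r_2$. We write $\mathcal P(M)$ for the convex hull of the independent sets of $M$. For a vector $a$, we write $a(Y)=\sum_{e\in Y}a_e$, and $[z]^+=\max\{z,0\}$. An element is a *coloop of a set* if it belongs to the set but to none of its circuits. Parallel classes consist of nonloops, and every nonloop counts as parallel to itself.

**Bayesian online selection.** Elements arrive in an order that is independent of the values and of the policy's coins. The policy sees the value of the arriving element and irrevocably accepts or rejects it. The accepted set must be independent in both matroids.

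**Approximation guarantees.** Fix $x\in\mathcal P(M_1)\cap\mathcal P(M_2)$, and delete the elements with $x_e=0$. Both matroids are then loopless. Call $e$ *active* if its value lies in its top $x_e$-quantile, with ties broken at random. Let $v_e$ be its expected value given that it is active, and put
$$\mathrm{LP}=\sum_e x_ev_e .$$
If $x_e$ is the probability that the prophet selects $e$, then $\mathrm{LP}$ is at least the prophet's expected value.

Our policies accept only active elements and use no other information about the values. Their expected reward is therefore $\mathrm{ALG}=\sum_ev_e\Pr[e\text{ is accepted}]$. We compare $\mathrm{ALG}$ with $\mathrm{LP}$ for an arbitrary $x$.

## 3 Online Algorithm

Let $\mathcal I$ be a downward-closed family of common independent sets. The *hard-core distribution* on $\mathcal I$ is $\mu(S)\propto\prod_{e\in S}x_e$. Call $e$ *free at $S$* if $e\notin S$ and $S+e\in\mathcal I$.

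The *hard-core policy* first draws a virtual set $S\sim\mu$. When $e$ arrives, it does the following.

1. Remove $e$ from $S$ if it is there.
2. If $e$ is active and free at $S$, then with probability $1/(1+x_e)$ accept $e$ and add it to $S$.

**Lemma 3.1** (cf. [ANN26]). *In every fixed order, the accepted set has distribution $\mu$. Moreover, for $S\sim\mu$ and any function $\Phi$,*
$$\mathbf E\sum_{f\in S}\Phi(S-f,f)=\mathbf E\sum_{f\text{ free at }S}x_f\,\Phi(S,f).\tag{1}$$

*Proof.* Each arrival resamples one coordinate from its conditional distribution under $\mu$, so $S\sim\mu$ at all times. Accepted elements are never removed, and at the end $S$ contains only accepted elements. Identity (1) follows from $\mu(S+f)=x_f\mu(S)$ for $f$ free at $S$. ∎

### 3.1 Analysis of hard-core policies

The family $\mathcal I$ will be defined by prices. Fix a discount $\kappa\in[0,1)$.

**Lemma 3.2** (cf. [MNV26]). *There are vectors $t^i\ge0$ and $y^i\in\mathcal P(M_i)$, for $i=1,2$, such that*
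$$s_e:=x_e\big[v_e-(1-\kappa)(t^1_e+t^2_e)\big]^+=t^1_ey^1_e=t^2_ey^2_e ,\tag{2}$$
*and each level set $E^i_u=\{e:t^i_e>u\}$ satisfies $y^i(E^i_u)=r_i(E^i_u)$.*

*Proof.* Minimize over $t^1,t^2\in\mathbb R^E$ the convex function
$$\frac{1-\kappa}{2}\sum_{i=1}^2\ \max_{B\text{ base of }M_i}\sum_{e\in B}(t^i_e)^2+\frac12\sum_ex_e\Big(\big[v_e-(1-\kappa)(t^1_e+t^2_e)\big]^+\Big)^2 .$$
It is coercive because there are no loops. Taking absolute values does not increase it, so it has a nonnegative minimizer.

The subgradient condition at this minimizer is (2), where $y^i$ is a convex combination of bases of maximum weight for $(t^i_e)^2$. By the greedy property, each such base meets $E^i_u$ in $r_i(E^i_u)$ elements. ∎

Let $W=s(E)$. For both $i$ we have $W=\sum_et^i_ey^i_e=\int_0^\infty r_i(E^i_u)\,du$. Define the *deficiencies*
$$d_i(u)=r_i(E^i_u)-x(E^i_u)\ge0,\qquad \Delta_i=\int_0^\infty d_i(u)\,du,\qquad\Delta=\Delta_1+\Delta_2 .$$
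Then $\sum_ex_et^i_e=W-\Delta_i$, so (2) gives $\mathrm{LP}\le W+(1-\kappa)(2W-\Delta)$. The case $W=0$ is trivial, and we scale the values so that $W=1$. Thus
$$\mathrm{LP}\le3-2\kappa-(1-\kappa)\Delta.\tag{3}$$

**Restricted matroids.** The policy considers only $E^+=\{e:s_e>0\}$. For $e\in E^+$, round $t^i_e$ up to the nearest point $p^i_e$ of a grid. The elements with $p^i_e=u$ form a *block* $U$, which carries the matroid $(M_i/E^i_u)|U$. Let $N_i$ be the direct sum of these matroids.

All blocks of price greater than $u$ lie in $E^i_u$, so every independent set of $N_i$ is independent in $M_i$. We run the hard-core policy on the common independent sets of $N_1$ and $N_2$, using one of two grids.

- The *exact grid* consists of the positive values of $t^i$. In this case we set $\varepsilon=0$.
- A *geometric grid* is $\{(1+\varepsilon)^{j+\theta}:j\in\mathbb Z\}$, where $\varepsilon\in(0,1]$ and $\theta\in[0,1)$.

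In both cases $t^i\le p^i\le(1+\varepsilon)t^i$ on $E^+$. From now on, spans refer to $N_1$ and $N_2$. Let $\hat r_i(Y)$ be the maximum of $p^i(I)$ over $N_i$-independent sets $I\subseteq Y$.

**Lemma 3.3.** *For either grid and $i=1,2$,*
$$(s_e/p^i_e)_{e\in E^+}\in\mathcal P(N_i),\qquad\sum_{e\in E^+}p^i_ex_e\le1+\varepsilon\le2.\tag{4}$$
*For the geometric grid, there are $\theta$ and $\Omega_1,\Omega_2\ge0$ with $\Omega_1+\Omega_2\le\Delta/\ln(1+\varepsilon)$ such that*
$$\sum_{e\in Y}p^i_ex_e\le\hat r_i(Y)+\Omega_i\qquad\text{for all }Y\subseteq E^+.\tag{5}$$

*Proof.* Let $Y$ lie in the block of price $u$. The rank constraint for $Y\cup E^i_u$ gives
$$y^i(Y)\le r_{N_i}(Y),\qquad x(Y)\le r_{N_i}(Y)+d_i(u).$$
Since $s_e/p^i_e\le y^i_e$ and $\sum_ex_et^i_e\le1$, we obtain (4).

Summing the second inequality over blocks, with weights $u$, gives (5) with $\Omega_i=\sum_{u\in\text{grid}}u\,d_i(u)$. For uniform $\theta$, the expectation of $\Omega_1+\Omega_2$ is $\Delta/\ln(1+\varepsilon)$. ∎

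**Revenue.** Let $S\sim\mu$ and $F_i=\operatorname{span}_i(S)$. The revenue at the undiscounted prices $p^i$ is
$$A_i=\mathbf E\,p^i(S),\qquad A=A_1+A_2 .$$
By (4), $s(Y)\le\hat r_i(Y)$ for every $Y$. Hence every $N_i$-independent set $I$ has nonnegative *unspent revenue*
$$\ell_i(I)=p^i(I)-s(\operatorname{span}_iI).$$

**Surplus.** The free elements are those outside $F_1\cup F_2$. Define the surplus $\rho$ and the *gain* $G\ge0$ by
$$\rho=\mathbf E\,s\big(E^+\setminus(F_1\cup F_2)\big),\qquad G=\mathbf E\big[\ell_1(S)+\ell_2(S)+s(F_1\cap F_2)\big].$$
Inclusion–exclusion gives $\rho=1-A+G$. By (1), $\Pr[e\in S]=x_e\Pr[e\text{ is free}]$. Combining this with (2),
$$\mathrm{ALG}=\rho+(1-\kappa)\,\mathbf E\big[t^1(S)+t^2(S)\big]\ \ge\ 1+G-(\kappa+\varepsilon)A.\tag{6}$$

For $\kappa=\varepsilon=0$, inequalities (3) and (6) give the known factor three. To improve on it, we must bound $A$ when $G$ is small. The bound involves the blocked part of $x$:
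$$X_i=\mathbf E\sum_{e\in F_i}p^i_ex_e,\qquad X=X_1+X_2 .$$

**Theorem 3.4.** *For every $\alpha>0$ there is $\gamma>0$, depending only on $\alpha$, such that in the setting above*
$$G\le\gamma\quad\Longrightarrow\quad A^2\le\rho X+\alpha .$$

We prove this in Section 3.3, after using it to choose the parameters.

### 3.2 Optimization of the parameters

**Theorem 3.5.** *There is an absolute constant $\delta>0$ such that, for all matroids $M_1,M_2$, all $x\in\mathcal P(M_1)\cap\mathcal P(M_2)$ and all $v\ge0$, some hard-core policy has $\mathrm{ALG}\ge(1/3+\delta)\mathrm{LP}$.*

*Proof.* Let $\alpha=10^{-3}$, take $\gamma\le\alpha$ from Theorem 3.4, and set $\kappa=\gamma/3$. If $\Delta>\kappa/200$, use the exact grid. Otherwise use the geometric grid of Lemma 3.3 with $\varepsilon=\kappa/20$. We show that
$$3\,\mathrm{ALG}-\mathrm{LP}\ge\kappa/1000 .$$
Since $\mathrm{LP}\le3$, this proves the theorem with $\delta=\kappa/9000$.

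*Case 1: $G>\gamma$.* By (4), $A\le2(1+\varepsilon)$, so $(\kappa+\varepsilon)A\le3\kappa=\gamma$. Hence $\mathrm{ALG}\ge1$, while $\mathrm{LP}\le3-2\kappa$.

*Case 2: $G\le\gamma$ and the grid is exact.* By (1), $A_i=\mathbf E\sum_{e\text{ free}}p^i_ex_e$. Free elements lie outside $F_i$, so $A+X\le2$ by (4). Theorem 3.4 gives
$$A^2\le(1-A+\gamma)(2-A)+\alpha .$$
Therefore $3A\le2+2\gamma+\alpha$, and $A\le2/3+\alpha$. By (3) and (6),
$$3\,\mathrm{ALG}-\mathrm{LP}\ge(1-\kappa)\Delta-3\alpha\kappa\ge\frac{\kappa}{250}-\frac{3\kappa}{1000}=\frac{\kappa}{1000}.$$

*Case 3: $G\le\gamma$ and the grid is geometric.* Since $\ln(1+\varepsilon)\ge\kappa/21$, we have $\Omega_1+\Omega_2\le0.105$. Applying (5) to $Y=F_i$ gives $X\le A+0.105$. Using $\rho\le1$ and Theorem 3.4,
$$A^2\le(1-A+\gamma)A+0.106 .$$
That is, $A(2A-1-\gamma)\le0.106$, which forces $A<0.6$. By (6), $\mathrm{ALG}\ge1-0.63\kappa$, so $3\,\mathrm{ALG}-\mathrm{LP}\ge0.11\kappa$. ∎

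The Main Theorem follows by taking $x$ to be the prophet's selection probabilities.

**Corollary 3.6.** *Let $x\in\mathcal P(M_1)\cap\mathcal P(M_2)$, and let the elements be active independently with probabilities $x_e$. Some online policy accepts a common independent set of active elements and, in every fixed order, accepts each $e$ with probability at least $(1/3+\delta)x_e$.*

*Proof.* For a given $x$ there are finitely many hard-core policies, and their acceptance probabilities do not depend on the order. Theorem 3.5 and the minimax theorem provide the required mixture of them. ∎

### 3.3 Proof of Theorem 3.4

We use the following facts about Lorentzian polynomials [BH20, ALOV24].

- For a matroid on $n$ elements, the basis polynomial $\sum_B\prod_{e\in B}w_e$ and the homogenized independent-set polynomial $\sum_Iu^{n-|I|}\prod_{e\in I}w_e$ are Lorentzian.
- The class, including the zero polynomial, is closed under products, partial derivatives, and substitution of nonnegative linear forms for the variables.
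- A nonzero Lorentzian polynomial is log-concave on the positive orthant.

The first lemma says that a hard-core sample cannot span too much of a large independent set, whatever the second matroid is.

**Lemma 3.7.** *Let $C$ and $T$ be subsets of a matroid $N$, with $T$ independent. Let $N'$ be a matroid on $C$, and let $a>0$. Draw $H$ from the subsets of $C$ that are independent in both matroids, with probability proportional to $a^{|H|}$. Then*
$$(1+a)\,\mathbf E\,|T\setminus\operatorname{span}_NH|\ \ge\ |C|\ln2-(|C|-|T|)\ln(2+a).$$

*Proof.* Replace $T$ by parallel copies, so that it is disjoint from $C$. Put
$$Z(z)=\sum_{H,Y}a^{|H|}z^{|Y|},$$
where $H\subseteq C$ is independent in $N'$, $Y\subseteq T$, and $H\cup Y$ is independent in $N$.

*The function $Z$ is log-concave on $[0,\infty)$.* Take $m\ge|C|$ and a set $D$ of $2m$ new elements. Add $D$ to $N'$ as coloops, truncate to rank $m$, and let $q_2(w)$ be the basis polynomial of the dual of the result.

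Add $D$ as coloops to $N|(C\cup T)$ as well, and let $q_1$ be the homogenized independent-set polynomial, of degree $n=|C|+|T|+2m$. In $q_1$, use the variable $aw_e$ for $e\in C$, the variable $w_e$ for $e\in D$, and the variable $z$ for every element of $T$.

Differentiate $q_1q_2$ once in each $w_e$, for $e\in C\cup D$, and set $w=0$. The result is the Lorentzian polynomial
$$\sum_{H,Y}\binom{2m}{m-|H|}a^{|H|}z^{|Y|}u^{n-m-|Y|}.$$
Set $u=1$, divide by $\binom{2m}{m}$, and let $m\to\infty$. This exhibits $Z$ as a limit of log-concave functions. Consequently,
$$\ln\frac{Z(z)}{Z(0)}\le z\,\frac{Z'(0)}{Z(0)}=z\,\mathbf E\,|T\setminus\operatorname{span}_NH|.\tag{7}$$

*A lower bound on $Z$.* Let $Q(b)=\sum_Hb^{|H|}$, summed over common independent subsets of $C$. Then $Z(0)=Q(a)$. In $N$, each such $H$ can be augmented by at least $|T|-|H|$ elements of $T$. Hence
$$Z(z)\ge(1+z)^{|T|}\,Q\big(a/(1+z)\big).$$
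The ratio $Q(b)/(1+b)^{|C|}$ is the probability that a random subset of density $b/(1+b)$ lies in a downward-closed family. It is therefore nonincreasing in $b$, and
$$\frac{Z(z)}{Z(0)}\ge(1+z)^{|T|-|C|}\Big(\frac{1+z+a}{1+a}\Big)^{|C|}.$$
Take $z=1+a$ and use (7). ∎

For the rest of the section, assume $G\le\gamma<1$. We write $o(1)$ for a quantity whose absolute value is bounded by a function of $\gamma$ alone that tends to zero with $\gamma$.

**Heavy and light elements.** We first work in one matroid $N=N_i$ and omit the index. For any independent set $I$,
$$\sum_P[s(P)-p_P]^+\le\ell(I),\tag{8}$$
where $P$ ranges over the parallel classes of $N/I$. Each class lies in one block, and $p_P$ is the price of that block. To see (8), apply $s(Y)\le\hat r(Y)$ to the union of $\operatorname{span}I$ and the classes with a positive term.

For $\eta\in(0,1)$, let $\Gamma$ contain each $e\in E^+$ with probability $\eta x_e$, independently of everything else. By (4), $\mathbf E\,p(\Gamma)\le2\eta$. Let $C$ be the union of the $N$-circuits in $S\cup\Gamma$, and split $S$ into its *heavy* and *light* parts:
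$$H=S\cap C,\qquad L=S\setminus C .$$
For $f\in S$, put $K_f=\operatorname{span}S\setminus\operatorname{span}(S-f)$. Let $k_e$ be the number of $f\in L$ with $e\in K_f$.

If $e\in\operatorname{span}S$, then $k_e$ counts the light elements in the unique minimal subset of $S$ that spans $e$. Thus $k_e\ge1$ exactly when $e\in\operatorname{span}S\setminus\operatorname{span}H$. Also, $k_e=1$ exactly when $e$ is parallel in $N/H$ to an element of $L$.

**Lemma 3.8.** *For every $\eta\in(0,1)$,*
$$\mathbf E\Big[\ell(H)+\sum_es_e[k_e-1]^+\Big]\le2\gamma/\eta .$$

*Proof.* Counting pairs $(e,f)$ with $f\in L$ and $e\in K_f$ gives
$$\sum_{f\in L}s(K_f)=s(\operatorname{span}S)-s(\operatorname{span}H)+\sum_es_e[k_e-1]^+ .$$
So the quantity inside the expectation equals $\ell(S)+\sum_{f\in L}(s(K_f)-p_f)$. By (1), the expectation of the last sum is at most
$$\mathbf E\sum_P[s(P)-p_P]^+\sum_{f\in P}x_f\,\mathbf 1\big[f\text{ is a coloop of }S\cup\Gamma\cup\{f\}\big],$$
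where $P$ ranges over the parallel classes of $N/S$.

The indicator vanishes if $\Gamma$ meets $P-f$. Given $S$, the inner sum therefore has expectation at most $x(P)\exp(1-\eta x(P))\le1/\eta$. By (8), the total is at most $(1+1/\eta)\,\mathbf E\,\ell(S)\le2\gamma/\eta$. ∎

**Lemma 3.9.** *There is $\eta\in[\gamma^{1/3},\gamma^{1/6}]$ for which $\mathbf E\,p(H)=o(1)$.*

*Proof.* We first choose $\eta$. Let $\varphi(\eta)=\mathbf E[\hat r(S\cup\Gamma)-p(S)]$. This is a polynomial, and $0\le\varphi(\eta)\le2\eta$. Differentiating the product measure shows that $\eta\varphi'(\eta)$ is the expected total price of the coloops of $S\cup\Gamma$ that lie outside $S$. Hence
$$g(\eta):=\mathbf E[\hat r(C)-p(H)]=\varphi(\eta)-\eta\varphi'(\eta)=-\eta^2\big(\varphi(\eta)/\eta\big)' .$$
The integral of $g(\eta)/\eta^2$ over $[\gamma^{1/3},\gamma^{1/6}]$ is therefore at most $2$. So this interval contains an $\eta$ with
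$$g(\eta)/\eta\le12/\ln(1/\gamma).\tag{9}$$

Now condition on $V=S\cup\Gamma$, which determines $C$. For $S\subseteq V$,
$$\Pr[V\mid S]=\prod_{e\in V\setminus S}\eta x_e\prod_{e\notin V}(1-\eta x_e).$$
The conditional distribution of $S$ is thus proportional to $\eta^{-|S|}$ on the common independent subsets of $V$.

Fix a block $U$, let $C_U=C\cap U$, and condition also on $S\setminus C_U$. The set $C_U$ is a union of components of $N|V$, so this conditioning does not affect $N$-independence inside $C_U$. In the other matroid it contracts $S\setminus C_U$. Hence $H\cap U$ has the distribution of Lemma 3.7, with ground set $C_U$ and $a=1/\eta$.

By (4), there is a random $N$-independent set $B$ with $\Pr[e\in B]=s_e/p_e$. Draw it independently of $S$ and $\Gamma$, and apply Lemma 3.7 with $T=B\cap\operatorname{span}C_U$. Multiply by the price of $U$, take expectations, and sum over the blocks:
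$$(1+1/\eta)\,\mathbf E\,s(\operatorname{span}C\setminus\operatorname{span}H)\ \ge\ \ln2\cdot\mathbf E\,p(C)-\ln(2+1/\eta)\,\mathbf E\big[p(C)-s(\operatorname{span}C)\big].$$
Since $H\subseteq C\subseteq H\cup\Gamma$, we have
$$s(\operatorname{span}C\setminus\operatorname{span}H)\le\hat r(C)-p(H)+\ell(H),\qquad p(C)-s(\operatorname{span}C)\le p(\Gamma)+\ell(H).$$
Lemma 3.8 now gives
$$\ln2\cdot\mathbf E\,p(C)\le\frac2\eta\Big(g(\eta)+\frac{2\gamma}\eta\Big)+\ln\Big(2+\frac1\eta\Big)\Big(2\eta+\frac{2\gamma}\eta\Big).$$
The right side is $o(1)$, by (9) and the range of $\eta$. ∎

**Combining the two matroids.** For each $i$, take $\eta_i$ from Lemma 3.9. Draw $\Gamma_1,\Gamma_2$ independently, and define $H_i(S)$, $L_i(S)$ and $k^i_e$ as above. We apply (1) with $\Gamma_1,\Gamma_2$ held fixed. Adding a coloop does not change the circuits of a set, so for $f$ free at $S$,
$$f\in L_i(S+f)\quad\Longrightarrow\quad H_i(S+f)=H_i(S).\tag{10}$$

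For $e\notin\operatorname{span}_iH_i(S)$, let $P_i(e)$ be its parallel class in $N_i/H_i(S)$, and put
$$a_i(e)=\min\{1,\ p^i_e/s(P_i(e))\}.$$
For $e$ free at $S$, let $J_i(S,e)$ consist of the elements $f$ that are free at $S$ and satisfy
$$f\in L_i(S+f),\qquad f\in P_i(e),\qquad e\notin\operatorname{span}_{3-i}(S+f).$$
Adding such an $f$ blocks $e$ in matroid $i$ only. Set $m_i(e)=a_i(e)\,x(J_i(S,e))$ if $e$ is free, and $m_i(e)=0$ otherwise. For a random function $h$ on $E^+$, write $\langle h\rangle=\mathbf E\sum_es_eh(e)$.

*Step 1: $\langle m_i\rangle\ge A_i-o(1)$.* By (1) and (10),
$$\langle m_i\rangle=\mathbf E\sum_{e:\ k^i_e=1,\ e\notin F_{3-i}}s_ea_i(e).$$
Compare this with $\mathbf E\,s(F_i)\ge A_i-\gamma$. There are three losses.

- Elements of $F_1\cap F_2$ cost at most $\gamma$.
- Elements with $k^i_e\ge2$ cost at most $2\gamma/\eta_i$, by Lemma 3.8.
- By (8), the elements of $\operatorname{span}_iH_i$ and the factors $a_i(e)$ together cost at most $\mathbf E[s(\operatorname{span}_iH_i)+\ell_i(H_i)]=\mathbf E\,p^i(H_i)$.

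All three are $o(1)$, the last by Lemma 3.9.

*Step 2: $\langle m_i^2\rangle\le X_i$.* Bound one factor $x(J_i(S,e))$ by $x(P_i(e))$, and expand the other as a sum over $f$. Every class $P$ satisfies $\sum_{e\in P}s_ea_i(e)^2\le p_P$. With (1) and (10), this gives
$$\langle m_i^2\rangle\le\mathbf E\sum_{\substack{f\text{ free at }S\\ f\in L_i(S+f)}}x_f\,p^i_f\,x(P_i(f))=\mathbf E\sum_{f\in L_i(S)}p^i_f\,x(P_i(f)).$$
The classes in the last sum are disjoint, because $S$ is independent. They are contained in $F_i$, so the expectation is at most $X_i$.

Put $\Lambda=\gamma^{-1/12}$ and $\bar m_i=\min\{m_i,\Lambda\}$. Since $X_i\le2$, Steps 1 and 2 give
$$\langle\bar m_i\rangle\ge\langle m_i\rangle-X_i/\Lambda\ge A_i-o(1).\tag{11}$$

*Step 3: $\langle\bar m_1\bar m_2\rangle=o(1)$.* Let $f\in J_1(S,e)$ and $f'\in J_2(S,e)$. If $f\in\operatorname{span}_1(S+f')$, then also $e\in\operatorname{span}_1(S+f')$, contrary to the definition of $J_2$. Symmetrically, $f'\notin\operatorname{span}_2(S+f)$. Hence $f$ is free at $S+f'$.

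For $e\in F_2\setminus F_1$, define
$$n(S,e)=x\big(\{f\text{ free at }S:\ e\in\operatorname{span}_1(S+f)\}\big).$$
We have just shown that $m_1(e)\le n(S+f',e)$ for every $f'\in J_2(S,e)$. Apply (1) to the sum over $f'$. In the resulting set, at most one light element is parallel to $e$ in $N_2/H_2$. Therefore
$$\langle\bar m_1\bar m_2\rangle\le\mathbf E\sum_{e\in F_2\setminus F_1}s_e\min\{\Lambda,n(S,e)\}.$$

We split this sum in two. The elements of $\operatorname{span}_1(S\cup\Gamma_1)\setminus F_1$ have total surplus at most $\ell_1(S)+p^1(\Gamma_1)$. They contribute at most $\Lambda(\gamma+2\eta_1)=o(1)$.

If instead $e\notin\operatorname{span}_1(S\cup\Gamma_1)$, then every $f$ counted by $n(S,e)$ also lies outside this span. So $f\in L_1(S+f)$. By (1) and Lemma 3.8, these elements contribute at most
$$\mathbf E\sum_{e\in F_1\cap F_2}s_ek^1_e\le\gamma+2\gamma/\eta_1=o(1).$$

*Conclusion.* The function $\bar m_1+\bar m_2$ vanishes unless $e$ is free, and $\langle\mathbf 1_{\text{free}}\rangle=\rho\le1$. By Cauchy–Schwarz and Steps 2 and 3,
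$$\langle\bar m_1+\bar m_2\rangle^2\le\rho\,\big\langle(\bar m_1+\bar m_2)^2\big\rangle\le\rho X+o(1).$$
Together with (11) and $A\le4$, this gives $A^2\le\rho X+o(1)$, which proves Theorem 3.4. ∎

## 4 Lower Bound

The fixed-point method uses undiscounted prices and the exact grid. We show that a better acceptance rule alone cannot improve it, because the restricted matroids can already lose a factor of three.

Take seven elements $z_1,z_2,z_3,z_4,h_0,h_1,h_2$.

- In $M_1$, the elements $z_3,z_4$ are coloops. The other five form a loopless matroid of rank two whose only dependent pair is $\{h_0,h_1\}$.
- In $M_2$, the elements $z_1,z_2$ are coloops. The other five form a loopless matroid of rank two whose only dependent pair is $\{h_0,h_2\}$.

For small $\xi>0$, set:

| element | $x$ | $s$ | $t^1$ | $t^2$ |
|---|---|---|---|---|
| $z_1,z_2$ | $1-2\xi$ | $\xi/2$ | $1+\xi$ | $\xi/2$ |
| $z_3,z_4$ | $1-2\xi$ | $\xi/2$ | $\xi/2$ | $1+\xi$ |
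| $h_0$ | $\xi$ | $2\xi$ | $1+2\xi$ | $1+2\xi$ |
| $h_1$ | $\xi$ | $1$ | $1+2\xi$ | $1+\xi$ |
| $h_2$ | $\xi$ | $1$ | $1+\xi$ | $1+2\xi$ |

Element $e$ has value $v_e=t^1_e+t^2_e+s_e/x_e$ with probability $x_e$, and value zero otherwise. The vector $x$ lies in both matroid polytopes. The vector $y^i_e=s_e/t^i_e$ is a mixture of bases, each consisting of the two coloops and one element from each of the two higher price levels. So the table satisfies Lemma 3.2 with $\kappa=0$.

We have $v_{z_j}=1+O(\xi)$, $v_{h_0}=O(1)$, and $v_{h_1}=v_{h_2}=1/\xi+O(1)$. The prophet can take $h_1$ or $h_2$ when one is active, and otherwise all the active $z_j$. This earns $6-O(\xi)$.

With the exact grid, $N_1$ allows at most one of $z_1,z_2,h_2$, and $N_2$ allows at most one of $z_3,z_4,h_1$. Let the $z_j$ arrive first. In each triple, accepting a $z_j$ and waiting for the last element are both worth $1+O(\xi)$ in expectation. The element $h_0$ contributes $O(\xi)$. Every online policy therefore earns at most $2+O(\xi)$, which proves the following.

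**Theorem 4.1.** *For every $\beta>0$ there are an instance, an arrival order, and prices satisfying Lemma 3.2 with $\kappa=0$, such that every online policy confined to the restricted matroids of the exact grid earns at most $1/3+\beta$ of the prophet's expected value.*
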